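\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\etau}{\eta_{\mathrm{u}}}
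\newcommand{\etap}{\eta_{\mathrm{p}}}
\newcommand{\etaa}{\eta_{\mathrm{a}}}
\newcommand{\betau}{\beta_{\mathrm{u}}}
\newcommand{\betap}{\beta_{\mathrm{p}}}
\newcommand{\pow}[1]{^{(#1)}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof\\ for Supervised Multi-Trial Source Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stationarity guarantee of \citet{mehta} for MultiICA, an algorithm for supervised independent component analysis. One pass over the rows of the unmixing matrix determines a matrix whose product with the new iterate is lower triangular and whose product with the old iterate is upper triangular. The diagonals of these products give descent, and the remaining entries bound the gradient. The whole pass can therefore be analyzed as one proximal gradient step. The proof needs no smoothness assumption on the log-determinant or on the variational penalty, and it also covers exact minimization of the auxiliary variables.
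\end{abstract}

\section{Introduction}

Independent component analysis (ICA) looks for an invertible \emph{unmixing matrix} $\W\in\R^{C\times C}$ that turns a signal $\z\in\R^{C\times T}$ into sources $\W\z$ with independent rows. Likelihood formulations contain the term $L(\W):=-\log|\det\W|$, which is non-convex, couples all the rows, and is infinite at singular matrices. Many algorithms deal with it by updating one row at a time in closed form. A convergence analysis then has to control $L$ along a chain of partially updated matrices.

Concretely, given trials $\z_1,\dots,\z_N$ with labels $y_{i,1},\dots,y_{i,M}$, where $M\le C$, the MultiICA algorithm of \citet{mehta} minimizes
\[
L(\W)+\frac1{NT}\sum_{i,c,t} g([\W\z_i]_{c,t})+\frac{\lambda}{N}\sum_{i,m}\ell_m(\z_i^\top\w_m,y_{i,m},\btheta_m).
\]
Here $\w_m$ is the $m$-th row of $\W$ written as a column, $e^{-g}$ is a super-Gaussian density, $\lambda\ge0$, and $\ell_m$ is a supervised loss with parameter $\btheta_m$. Their main result (Prop.~3) is that the full batch iterates converge to a stationary point of a variational form of this objective. The meaning, fixed in their Appx.~B, is that some sequence of Fr\'echet subgradients at the iterates tends to zero.

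\paragraph{Contributions}
We derive this result from one algebraic fact. If a pass over the rows takes $\W^-$ to $\W$, then for an explicit matrix $\V$,
\[
\W\V^\top\text{ is unit lower triangular}\qquad\text{and}\qquad \W^-\V^\top\text{ is upper triangular.}
\]
This follows from the update formula by one multiplication, and it lets $-\V$ stand in for the gradient of $L$ over the entire pass. It replaces three parts of the original proof: showing that the formula solves a minimization problem (their Prop.~1 and Lem.~4), chaining descent inequalities through the partially updated matrices (Lems.~2 and~5), and moving $C$ optimality conditions to a common point by a smoothness assumption on $L$ (Lem.~6 and Prop.~7). Two of their three additional assumptions disappear and the third is weakened. The full proof is in Appxs.~\ref{app:descent} and~\ref{app:stat} and uses only elementary linear algebra, calculus, and convexity.

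\paragraph{Related Work}
Like \citet{mehta}, we first show that the steps are square summable and then bound a subgradient by the step length. This outline is that of \citet{attouch} and \citet{bolte}. General block coordinate analyses \citep{razaviyayn,bolte,xu} would treat MultiICA as a method with $C+2$ blocks and follow each intermediate point. Their theorems also do not apply as stated, because $L$ is neither finite everywhere nor separable over the rows. Convergence guarantees for other separation algorithms are given by \citet{cosserat} and \citet{cai}.
The row update descends from iterative projection \citep{degerine,ono,ablin}. The orthogonality relations satisfied by a single updated row are classical there, and the unsupervised form of the equation $\W\V^\top=\I$ is the hybrid exact-approximate diagonalization problem \citep{yeredor,scheibler}. To our knowledge, what is new here is to collect the relations from a whole pass into two triangular matrices and to read both halves of the convergence proof from them.

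\section{Methods}\label{sec:methods}

We write $\norm{\cdot}$ and $\ip{\cdot,\cdot}$ for the Euclidean (Frobenius) norm and inner product, $\e_c$ for a standard basis vector, and $\z_{i,t}$ for the $t$-th column of $\z_i$.

\paragraph{Variational Objective}
A super-Gaussian density admits the representation $g(x)=\inf_{u\ge0}\{ux^2/2+f(u)\}$ with $f$ convex \citep{palmer}. We absorb the constraint $u\ge0$ into $f$ and use only the following property.

\begin{assumption}\label{asm:f}
The function $f:\R\to\R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous, and $f=+\infty$ on $(-\infty,0)$.
\end{assumption}

With auxiliary variables $\U\in\R^{N\times C\times T}$ and weight decay $\mu\ge0$, the objective at $\x=(\W,\btheta,\U)$ is
\begin{equation}\label{eq:objective}
\Psi(\x):=L(\W)+\ip{\U,q(\W)}+h(\U)+S(\W,\btheta),
\end{equation}
where, for a fixed normalization $\kappa>0$,\footnote{\citet{mehta} write $\kappa=1/N$ in their Eq.~(4) and $\kappa=1/(NT)$ in their Eq.~(9). Either may be used, consistently.}
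\begin{gather*}
q(\W)_{i,c,t}:=\frac\kappa2[\W\z_i]_{c,t}^2,\qquad h(\U):=\kappa\sum_{i,c,t}f(U_{i,c,t}),\\
S(\W,\btheta):=\frac\lambda N\sum_{i,m}\ell_m(\z_i^\top\w_m,y_{i,m},\btheta_m)+\frac\mu2\norm{\btheta}^2.
\end{gather*}
The algorithm starts from $\x\pow0$ with $\W\pow0$ invertible. Within iteration $k$ we abbreviate $\x\pow{k-1}=(\W^-,\btheta^-,\U^-)$ and $\x\pow k=(\W,\btheta,\U)$, and we put $\Delta\W:=\W-\W^-$, and likewise for $\Delta\btheta$ and $\Delta\U$.

\paragraph{Auxiliary Variables and Model Parameters Update}
Given $\etaa\in(0,\infty]$ and $\etap>0$, the first two updates are
\begin{align}
\U&\in\argmin_{\U'}\Big\{\ip{\U',q(\W^-)}+h(\U')+\frac1{2\etaa}\norm{\U'-\U^-}^2\Big\},\label{eq:U}\\
\btheta&=\btheta^--\etap\nabla_{\btheta}S(\W^-,\btheta^-).\label{eq:theta}
\end{align}
The original guarantee concerns $\etaa<\infty$. The value $\etaa=\infty$, with $1/\etaa=0$, is exact minimization, and we allow it whenever the minimum is attained. In both cases $h(\U)<\infty$, so $\U\ge0$.

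\paragraph{Unmixing Matrix Update}
Define the convex quadratic $Q$ and the matrix $\B$ by
\[
Q(\W'):=\ip{\U,q(\W')}=\frac12\sum_c(\w_c')^\top\A_c\w_c',\qquad
\A_c:=\kappa\sum_{i,t}U_{i,c,t}\z_{i,t}\z_{i,t}^\top\succeq0,\qquad
\B:=\nabla_{\W}S(\W^-,\btheta).
\]
Fix $\etau>0$. For $c=1,\dots,C$, let $\bP$ be the current matrix, with rows $\w_1,\dots,\w_{c-1},\w_c^-,\dots,\w_C^-$. The algorithm sets
\begin{equation}\label{eq:W}
\K:=\bP(\A_c+\etau^{-1}\I)\bP^\top,\quad
\bb:=\bP(\etau^{-1}\w_c^--\B_{c\cdot}),\quad
\br:=\K^{-1}(\e_c/\rho+\bb),\quad
\w_c:=\bP^\top\br,
\end{equation}
where $\rho$ is the positive root of $\rho^2=(\K^{-1})_{cc}+\rho\,(\K^{-1}\bb)_c$. This equation says exactly that $r_c=\rho$. If $\bP$ is invertible, then $\K\succ0$, there is a unique positive root, and the update multiplies $\det\bP$ by $\rho$. Every step is thus well defined. In particular $\Psi(\x\pow1)<\infty$, so after shifting the index we may assume that $\Psi(\x\pow0)<\infty$.

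The next lemma contains everything we need to know about~\eqref{eq:W}.

\begin{lemma}\label{lem:tri}
Let $\V:=\nabla Q(\W)+\B+\Delta\W/\etau$. Then $\W\V^\top$ is lower triangular with unit diagonal, and $\W^-\V^\top$ is upper triangular with positive diagonal. Consequently,
\begin{align}
L(\W)-L(\W^-)&\le-\ip{\V,\Delta\W},\label{eq:diag}\\
\norm{\W\V^\top-\I}&\le\norm{\Delta\W}\,\norm{\V}.\label{eq:offdiag}
\end{align}
\end{lemma}

Inequality~\eqref{eq:diag} is what we would have if $L$ were convex with gradient $-\V$ at $\W$. Inequality~\eqref{eq:offdiag} compares $-\V$ with the true gradient $-\W^{-\top}$.

\paragraph{Convergence Analysis}
The hypothesis on the supervised losses is Asm.~2 of \citet{mehta}.

\begin{assumption}\label{asm:smooth}
Uniformly in the remaining arguments, $\nabla_{\s}\ell_m(\s,y,\btheta_m)$ is $L_m$-Lipschitz in $\s$, and $\nabla_{\btheta_m}\ell_m(\s,y,\btheta_m)$ is $L_{\btheta}$-Lipschitz in $\btheta_m$ and $\bar L$-Lipschitz in $\s$.
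\end{assumption}

The function $S$ is a sum of terms in the separate pairs $(\w_m,\btheta_m)$. By the chain rule, $\nabla_{\W}S$ is therefore $\betau$-Lipschitz in $\W$, while $\nabla_{\btheta}S$ is $\betap$-Lipschitz in $\btheta$ and is also Lipschitz in $\W$, where
\[
\betau:=\lambda\Big(\frac1N\sum_i\norm{\z_i}_{\mathrm{op}}^2\Big)\max_mL_m,\qquad \betap:=\lambda L_{\btheta}+\mu.
\]
We measure the $k$-th step by $\delta_k:=(\norm{\Delta\W}^2+\norm{\Delta\btheta}^2+\norm{\Delta\U}^2/\etaa)^{1/2}$.

\begin{lemma}\label{lem:descent}
Let Asms.~\ref{asm:f} and~\ref{asm:smooth} hold, and let $\etau\betau<2$ and $\etap\betap<2$. Then there is $\gamma>0$ such that
\[
\Psi(\x\pow k)\le\Psi(\x\pow{k-1})-\gamma\,\delta_k^2\qquad\text{for all }k\ge1.
\]
\end{lemma}

Both lemmas are proved in Appx.~\ref{app:descent}. For stationarity we add one condition on the trajectory.

\begin{assumption}\label{asm:bdd}
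The sequence $\W\pow k$ is bounded, and $h(\U\pow k)+S(\W\pow k,\btheta\pow k)$ is bounded below.
\end{assumption}

Recall that $G$ is a \emph{Fr\'echet subgradient}, written $G\in\partial\Psi(\x)$, if $\Psi(\x)$ is finite and $\Psi(\x')\ge\Psi(\x)+\ip{G,\x'-\x}-o(\norm{\x'-\x})$ as $\x'\to\x$.

\begin{theorem}\label{thm:main}
Under the conditions of Lem.~\ref{lem:descent} and Asm.~\ref{asm:bdd}, there are $G\pow k\in\partial\Psi(\x\pow k)$ with $\sum_{k\ge1}\norm{G\pow k}^2<\infty$. In particular, $G\pow k\to0$. Moreover, $0\in\partial\Psi(\bar\x)$ at every cluster point $\bar\x$ of the iterates.
\end{theorem}

The proof, in Appx.~\ref{app:stat}, has two steps. Descent gives $\sum_k\delta_k^2<\infty$ and keeps $\W^{-1}$ bounded. Then~\eqref{eq:offdiag} gives a subgradient of size $O(\delta_k)$.

\paragraph{Relation to the Original Statement}
Thm.~\ref{thm:main} contains Prop.~3 of \citet{mehta}. Their $f$ is convex and differentiable on $[0,\infty)$, which gives Asm.~\ref{asm:f}. They assume that all iterates are bounded (their Asm.~3), which gives Asm.~\ref{asm:bdd} because $h+S$ is lower semicontinuous. Their bound on $\etau$ gives $\etau\betau\le1/2$. We do not use their Lipschitz conditions on $\nabla L$ and $f'$ (Asms.~4 and~5).

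One misprint affects the comparison. Their Eq.~(6) and the vector $\bb$ in their Prop.~1 omit the factor $\lambda$ present in the objective. We have restored it, and their condition $\etap(L_{\btheta}+\mu)\le1$ accordingly becomes $\etap\betap\le1$. For $\lambda<2$ the condition as printed already implies ours, and Sec.~\ref{sec:examples} shows that it does not suffice for all $\lambda$.\footnote{If $\lambda>0$ and the $\btheta$ step is instead run without the factor $\lambda$, it coincides with~\eqref{eq:theta} for the parameters $(\etap/\lambda,\lambda\mu)$ in place of $(\etap,\mu)$. The printed condition is then exactly $\etap\betap\le1$ in the new parameters, and Thm.~\ref{thm:main} applies with weight decay $\lambda\mu$.}

\section{Illustrative Examples}\label{sec:examples}

These examples show the scope of Thm.~\ref{thm:main}. None of them is used in its proof.

\paragraph{Effect of the Likelihood}
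Dropping the Lipschitz condition on $f'$ matters for applications. That condition makes $f(0)$ finite, so $g\le f(0)$ and $e^{-g}$ cannot be integrable. Asm.~\ref{asm:f}, by contrast, admits the Laplace and Huber likelihoods, for which $f(u)$ equals $1/(2u)$ and $\max\{1/(2u)-1/2,0\}$, respectively, on $u>0$.

For these two likelihoods, Asm.~\ref{asm:bdd} follows from the conditions of Lem.~\ref{lem:descent} if $\ell_m\ge0$ and the vectors $\z_{i,t}$ span $\R^C$. Indeed $h+S\ge0$, and $g(x)\ge|x|-1/2$ gives
\[
\Psi(\x)\ge-C\log\norm{\W}+\alpha\norm{\W}-\kappa NCT/2
\]
for some $\alpha>0$. Since $\Psi$ does not increase, $\W\pow k$ is bounded.

\paragraph{Effect of the Learning Rate}
Take $C=M=N=T=1$, $\z_1=\kappa=1$, and any $f$ in Asm.~\ref{asm:f} with $f'(1)=-1/2$, such as the Laplace penalty or a suitable quadratic. Let $\ell_1$ depend only on $\btheta$. Then $\W=\U=1$ is fixed by~\eqref{eq:U} and~\eqref{eq:W}, and the algorithm reduces to gradient descent on $S$. With $\ell_1=\norm{\btheta}^2/2$, $\lambda=2+\mu$, and $\etap=1/(1+\mu)$, we get $\btheta\pow k=-\btheta\pow{k-1}$. Here $\etap(L_{\btheta}+\mu)=1$ and $\etap\betap=2$, so the factor $\lambda$ is needed and our bound on $\etap$ is sharp.

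\paragraph{Effect of the Supervised Loss}
The conclusion $G\pow k\to0$ cannot be strengthened to convergence to a single point, even for bounded iterates. The example is a spiral in the tradition of \citet{absil}, built by interpolating a prescribed trajectory as in \citet{pauwels}. We use Whitney's $C^{1,1}$ extension theorem \citep[see][Sec.~1]{azagra}: if points $\bp_k\in\R^3$, values $\phi_k$, and vectors $\bd_k$ satisfy
\[
|\phi_m-\phi_k-\ip{\bd_k,\bp_m-\bp_k}|\le\varepsilon\norm{\bp_m-\bp_k}^2,\qquad\norm{\bd_m-\bd_k}\le\varepsilon\norm{\bp_m-\bp_k}
\]
for all $k,m$, then some $\phi:\R^3\to\R$ has $\phi(\bp_k)=\phi_k$, $\nabla\phi(\bp_k)=\bd_k$, and a gradient whose Lipschitz constant is at most an absolute constant times $\varepsilon$.

Let $\bp_k:=(\cos\log k,\ \sin\log k,\ k^{-1/4})$, $\bd_k:=\bp_k-\bp_{k+1}$, and $\phi_k:=\sum_{j\ge k}\norm{\bd_j}^2$. Then $\bd_k$ and $\phi_k$ are $O(1/k)$, and $\bd_{k+1}-\bd_k=O(1/k^2)$. For $k<m$, put $\tau:=\min\{1,(m-k)/k\}$, so that $\bd_m-\bd_k=O(\tau/k)$. The third coordinate gives $\norm{\bp_m-\bp_k}\ge(1-2^{-1/4})\tau k^{-1/4}$. For $l\in\{k,m\}$,
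\[
\phi_m-\phi_k-\ip{\bd_l,\bp_m-\bp_k}=\sum_{j=k}^{m-1}\ip{\bd_l-\bd_j,\bd_j}=O(\tau^2/k),
\]
as one sees from the sum if $m\le2k$ and from the left side if $m>2k$. On the indices $k\ge k_0$ we may thus take $\varepsilon=O(k_0^{-1/2})$, which makes $\nabla\phi$ $\frac13$-Lipschitz for large $k_0$. In the setting of the previous paragraph, choose $\ell_1=\phi(\btheta)-\norm{\btheta}^2/6$, $L_{\btheta}=2/3$, $\mu=1/3$, and $\lambda=\etap=1$. Then $S=\phi$ and $\etap\betap=1$. The iterates $\btheta\pow k=\bp_{k_0+k}$ are bounded and accumulate on a whole circle.

\section{Conclusion}

A pass of MultiICA over the unmixing matrix is summarized by two triangular matrices. Their diagonals give descent and their remaining entries give stationarity, with no estimates at partially updated matrices. Like the original guarantee, the result concerns full batch updates. The minibatch algorithm remains to be analyzed.

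\appendix

\section{Descent Guarantees}\label{app:descent}

\subsection{Derivations}

\begin{proof}[Proof of Lem.~\ref{lem:tri}]
The $c$-th row of $\V$ is $\bv_c=(\A_c+\etau^{-1}\I)\w_c-(\etau^{-1}\w_c^--\B_{c\cdot})$. By~\eqref{eq:W},
\[
\bP\bv_c=\K\br-\bb=\e_c/\rho,\qquad\text{and so}\qquad\ip{\w_c,\bv_c}=\br^\top\bP\bv_c=r_c/\rho=1.
\]
Read entry by entry, the first identity says that $\ip{\w_j,\bv_c}=0$ for $j<c$, that $a_c:=\ip{\w_c^-,\bv_c}>0$, and that $\ip{\w_j^-,\bv_c}=0$ for $j>c$. These are the two triangular forms.

Taking determinants and traces of the two products, and using $\log a\le a-1$, we obtain~\eqref{eq:diag}:
\[
L(\W)-L(\W^-)=\log\frac{\det(\W^-\V^\top)}{\det(\W\V^\top)}=\sum_c\log a_c\le\sum_c(a_c-1)=\tr(\W^-\V^\top-\W\V^\top)=-\ip{\V,\Delta\W}.
\]
Finally, $\W\V^\top-\I$ is the strictly lower triangular part of $\W\V^\top-\W^-\V^\top=\Delta\W\,\V^\top$, which gives~\eqref{eq:offdiag}.
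\end{proof}

\subsection{Monotonicity}

\begin{proof}[Proof of Lem.~\ref{lem:descent}]
Comparing $\U$ with $\U^-$ in~\eqref{eq:U} shows that this update lowers $\Psi$ by at least $\norm{\Delta\U}^2/(2\etaa)$. A function with $\beta$-Lipschitz gradient differs from its linearization by at most $\beta/2$ times the squared displacement. Hence~\eqref{eq:theta} lowers $\Psi$ by at least $(1/\etap-\betap/2)\norm{\Delta\btheta}^2$. For the unmixing matrix, convexity and the same Taylor bound give
\[
Q(\W)-Q(\W^-)\le\ip{\nabla Q(\W),\Delta\W},\qquad S(\W,\btheta)-S(\W^-,\btheta)\le\ip{\B,\Delta\W}+\frac{\betau}2\norm{\Delta\W}^2.
\]
Add these to~\eqref{eq:diag}. Since $\nabla Q(\W)+\B-\V=-\Delta\W/\etau$, the pass lowers $\Psi$ by at least $(1/\etau-\betau/2)\norm{\Delta\W}^2$. The claim holds with $\gamma:=\min\{1/2,\ 1/\etap-\betap/2,\ 1/\etau-\betau/2\}$.
\end{proof}

\section{Convergence to a Stationary Point}\label{app:stat}

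We first record how to form subgradients. By varying $\W$ and then $\btheta$, the Lipschitz bounds after Asm.~\ref{asm:smooth} show that $S$ has a first-order expansion with a uniformly quadratic remainder. So $S$ is differentiable, and its gradient is continuous as a uniform limit of difference quotients. Thus
\[
\Phi(\x):=L(\W)+\ip{\U,q(\W)}+S(\W,\btheta)
\]
is continuously differentiable wherever $\W$ is invertible. Adding its expansion to the subgradient inequality for the convex function $h$ gives
\begin{equation}\label{eq:sum}
\nabla\Phi(\x)+(0,0,\xi)\in\partial\Psi(\x)\qquad\text{for every }\xi\in\partial h(\U).
\end{equation}
The next two subsections prove Thm.~\ref{thm:main}.

\subsection{Consequences of Descent}

Along the iterates, $\Psi-L$ is bounded below, by Asm.~\ref{asm:bdd} and $\ip{\U,q(\W)}\ge0$. So is $L$, because $\W\pow k$ is bounded. Summing Lem.~\ref{lem:descent} therefore gives
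\begin{equation}\label{eq:summable}
\sum_{k\ge1}\delta_k^2<\infty.
\end{equation}
Since $\Psi$ does not increase, $L(\W\pow k)$ is also bounded above. That is, $|\det\W\pow k|$ stays away from zero. By Cramer's rule there is a constant $R$ with $\norm{(\W\pow k)^{-1}}\le R$ for all $k$.

\subsection{Subdifferential Inequalities}

At iteration $k$, put $\E:=\V-\W^{-\top}$. Since $\E^\top=\W^{-1}(\W\V^\top-\I)$, inequality~\eqref{eq:offdiag} yields
\[
\norm{\E}\le R\,\delta_k\norm{\V}\le R\,\delta_k\,(R+\norm{\E}).
\]
For large $k$ we have $R\delta_k\le1/2$, and hence $\norm{\E}\le2R^2\delta_k$.

Optimality in~\eqref{eq:U} means that $\xi\pow k:=-q(\W^-)-\Delta\U/\etaa$ belongs to $\partial h(\U)$. By~\eqref{eq:sum},
\[
G\pow k:=\nabla\Phi(\x\pow k)+(0,0,\xi\pow k)\in\partial\Psi(\x\pow k).
\]
Using $\nabla L(\W)=-\W^{-\top}=\E-\V$, the definition of $\V$, and~\eqref{eq:theta}, the components of $G\pow k$ are
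\begin{align*}
G_{\W}\pow k&=\big[\nabla_{\W}S(\W,\btheta)-\nabla_{\W}S(\W^-,\btheta)\big]-\Delta\W/\etau+\E,\\
G_{\btheta}\pow k&=\big[\nabla_{\btheta}S(\W,\btheta)-\nabla_{\btheta}S(\W^-,\btheta^-)\big]-\Delta\btheta/\etap,\\
G_{\U}\pow k&=\big[q(\W)-q(\W^-)\big]-\Delta\U/\etaa.
\end{align*}
The first two brackets are $O(\delta_k)$ by Asm.~\ref{asm:smooth}. So is the third, because $q$ is quadratic and $\W\pow k$ is bounded. Thus $\norm{G\pow k}=O(\delta_k)$, and~\eqref{eq:summable} gives $\sum_k\norm{G\pow k}^2<\infty$.

Finally, let $\x\pow k\to\bar\x$ along a subsequence. The determinant bound makes $\bar\W$ invertible, so $(0,0,\xi\pow k)=G\pow k-\nabla\Phi(\x\pow k)$ converges along this subsequence to $-\nabla\Phi(\bar\x)=:(0,0,\bar\xi)$. Since $h$ is lower semicontinuous, the subgradient inequalities for $\xi\pow k$ pass to the limit and give $\bar\xi\in\partial h(\bar\U)$. By~\eqref{eq:sum}, $0\in\partial\Psi(\bar\x)$. This proves Thm.~\ref{thm:main}.\hfill$\square$

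\paragraph{Remark on the Choice of Root}
The algorithm takes the positive root in~\eqref{eq:W}. \citet{mehta} also describe the update as minimizing $L(\W')+Q(\W')+\ip{\B,\W'}+\norm{\W'-\bP}^2/(2\etau)$ over the $c$-th row, and a global minimizer may correspond to the negative root. The theorem holds for that version as well. The first-order condition is still $\K\br-\bb=\e_c/r_c$, so the triangular forms persist, apart from the signs of the $a_c$, and~\eqref{eq:offdiag} is unchanged. In place of~\eqref{eq:diag}, comparing each new row with the old one and summing gives
\[
L(\W)+Q(\W)+\ip{\B,\Delta\W}+\frac1{2\etau}\norm{\Delta\W}^2\le L(\W^-)+Q(\W^-).
\]
The pass then lowers $\Psi$ by at least $\frac12(1/\etau-\betau)\norm{\Delta\W}^2$. The rest of the proof applies whenever $\etau\betau<1$, which includes their range of learning rates.

\end{document}
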